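\documentclass[a4paper,12pt]{article}

\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Int}{int}

\title{\bf A secant equation for maximal entropy\\ in the moment body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Membership of a point in a moment body, the linear image of the $n$-by-$n$ density matrices, can be
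tested by minimizing a log-partition function. Henrion's analysis of this test shows that it is dual
to a maximum entropy problem, and that the distance from the point to the boundary controls both the
curvature and the speed of the gradient method. We give a short self-contained proof of these results,
in which no derivative of the matrix exponential or of the entropy is computed. Duality follows from
Jensen's inequality and the mere existence of a gradient. Both curvature bounds, the monotonicity of
the residual and its geometric decay follow from one exact secant equation, whose matrix is a Gram
matrix of the data. The strong convexity modulus improves by a factor $n$, and the iteration bound by
a factor $2n$.
\end{abstract}

\section{Introduction}

Quantum state estimation and sum of squares decomposition lead to the same question: is a vector $\bb$
the image of a trace-one positive semidefinite matrix under a given linear map? The vectors for which
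the answer is yes form a moment body $\mathscr M$. Henrion \cite{h25} decides this question by
unconstrained minimization of a log-partition function $f$. His main result has three parts. First, for
$\bb$ interior to $\mathscr M$, minimizing $f$ is dual to maximizing the entropy, and both problems have
unique solutions \cite[Thm.~1]{h25}. Second, for normalized data, $f$ is $\tfrac12$-smooth, and it is
strongly convex with modulus $n^{-1-\sqrt2/\delta}$ on the sublevel set of the origin, where $\delta$ is
the distance from $\bb$ to the boundary \cite[Thms.~3, 4]{h25}. Third, the gradient method has explicit
rates for interior, boundary and exterior points \cite[Thms.~5--7]{h25}. We give a simpler proof of all
three parts.

The proof in \cite{h25} is built on the Hessian of $f$. Duhamel's formula expresses it through the
Bogoliubov-Kubo-Mori (BKM) inner product, and three separate arguments show that it is positive
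definite, bounded above and bounded below. The duality theorem also uses the gradient and the strict
concavity of the matrix entropy. The convergence theorems also use co-coercivity of the gradient and the
Polyak-{\L}ojasiewicz inequality.

Several of these steps have other proofs. Duality goes back to \cite{j57,w63}. Reference \cite{cgmpp26}
extends it to general entropies, with a Fenchel-Young inequality whose equality case is analyzed through
overlaps of eigenvectors. Reference \cite{n07} obtains an upper curvature bound by differentiating
power series of matrices twice. Reference \cite{cl25} obtains one by quoting the strong convexity of the
negative entropy in the trace norm, and the conjugacy between strong convexity and smoothness. Neither of
these two arguments gives a lower bound. The analyses in \cite{gjw24,lmpw25} go through the BKM form of
the Hessian, as does \cite{jw26}, which proves a much stronger lower bound in the special case of lattice
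Hamiltonians.

Our proof rests on two observations. The first is that a differentiable function has at most one affine
minorant touching it at a given point. Applied to the Gibbs inequality, this gives the gradient of $f$
and the equality case at the same time, so that duality needs neither a Hessian nor strict concavity. The
tools here are classical, and the gain lies in what can be left out. The second observation is the
central one. Two gradients can be compared directly, by linear algebra:
\[
\nabla f(\by)-\nabla f(\bz)=H(\by-\bz),
\]
where $H$ is the Gram matrix of the data, taken modulo the identity, for an explicit inner product
depending on $\by$ and $\bz$. This inner product lies between a multiple of the Frobenius norm and the
operator norm, which gives both curvature bounds. Moreover, a gradient step multiplies the residual by
$I_m-2H$, which gives its monotonicity and its geometric decay without co-coercivity or the
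Polyak-{\L}ojasiewicz inequality. We are not aware of an earlier use of this Gram matrix; its
ingredients are credited in Remark~\ref{credit}. No result from the references is used in the proofs.

\subsection{Outline}

Section~\ref{sec:body} collects three elementary facts on the moment body. Duality is proved in
Section~\ref{sec:oracle}. Section~\ref{sec:geometry} contains the secant equation and the curvature
bounds, and Section~\ref{sec:convergence} applies them to the gradient method.

\subsection{Notations}

We follow \cite{h25}. The real symmetric $n$-by-$n$ matrices form the space $\S^n$, with Frobenius norm
$\|\cdot\|_F$ and operator norm $\|\cdot\|_{\mathrm{op}}$. Vectors carry the Euclidean norm $\|\cdot\|$.
On the spectraplex $\S^n_1:=\{X\in\S^n : X\succeq0,\ \Tr X=1\}$ the entropy is $S(X):=-\Tr(X\log X)$,
with $0\log0=0$. For $Z\in\S^n$ we put
\[
F(Z):=\log\Tr\exp Z,\qquad \exp_1Z:=\frac{\exp Z}{\Tr\exp Z},
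\]
so that $\exp_1Z$ is a positive definite element of $\S^n_1$ and
\begin{equation}\label{log}
\log\exp_1Z=Z-F(Z)I_n.
\end{equation}
The function $F$ is infinitely differentiable, because $\Tr\exp Z$ is positive and is an everywhere
convergent power series in the entries of $Z$.

\section{The moment body}\label{sec:body}

Fix $n\ge2$ and $A_1,\ldots,A_m\in\S^n$. Write $\mathcal A(X):=[\Tr(A_kX)]_{k=1,\ldots,m}$ and
$A(\bv):=\sum_kv_kA_k$. The moment body is the compact convex set
\[
\boxed{\mathscr M:=\mathcal A(\S^n_1)\subset\R^m.}
\]
We keep the linear independence hypothesis of \cite{h25}, in the following form.

\begin{assumption}\label{independent}
The matrix $A(\bv)$ is a multiple of $I_n$ only for $\bv=0$.
\end{assumption}

Since $\bv^T\mathcal A(X)=\Tr(A(\bv)X)$, we have
\begin{equation}\label{range}
\{\bv^T\bx:\bx\in\mathscr M\}=[\lambda_{\min}(A(\bv)),\ \lambda_{\max}(A(\bv))].
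\end{equation}
Call $\sigma(\bv)$ the length of this interval.

Let $G_0:=[\Tr(A^0_kA^0_l)]_{k,l}$ be the Gram matrix of the traceless parts
$A^0_k:=A_k-\tfrac1n(\Tr A_k)I_n$. Then
\begin{equation}\label{gram}
\bv^TG_0\bv=\min_{c\in\R}\|A(\bv)-cI_n\|_F^2\ \ge\ \tfrac12\sigma(\bv)^2.
\end{equation}
For the inequality, keep only the two extreme eigenvalues $a,a'$ of $A(\bv)$ and use
$(a-c)^2+(a'-c)^2\ge\tfrac12(a-a')^2$. By Assumption~\ref{independent}, $G_0\succ0$.

Finally, fix $\bb\in\R^m$ and let $\delta:=\mathrm{dist}(\bb,\partial\mathscr M)$. If
$\bb\in\mathscr M$, the closed ball of center $\bb$ and radius $\delta$ lies in $\mathscr M$, so that
\eqref{range} gives
\begin{equation}\label{ball}
\lambda_{\min}(A(\bv))+\delta\|\bv\|\ \le\ \bb^T\bv\ \le\ \lambda_{\max}(A(\bv))-\delta\|\bv\|.
\end{equation}

\section{The membership oracle}\label{sec:oracle}

The oracle minimizes the function $f$ below, and attaches to each $\by\in\R^m$ a matrix $X(\by)$:
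\[
\boxed{f(\by):=F(A(\by))-\bb^T\by,\qquad X(\by):=\exp_1A(\by).}
\]

\begin{lemma}[Gibbs inequality]\label{gibbs}
For $Y\in\S^n_1$ and $Z\in\S^n$,
\[
S(Y)+\Tr(YZ)\le F(Z),
\]
with equality if and only if $Y=\exp_1Z$. Moreover $\nabla F(Z)=\exp_1Z$.
\end{lemma}

\begin{proof}
Write $Y=\sum_jq_j\bw_j\bw_j^T$ with orthonormal $\bw_j$, keeping only the terms with $q_j>0$. Then
\[
S(Y)+\Tr(YZ)=\sum_jq_j\log\frac{e^{\bw_j^TZ\bw_j}}{q_j}
\le\log\sum_je^{\bw_j^TZ\bw_j}
\le\log\sum_j\bw_j^Te^Z\bw_j\le F(Z).
\]
The first inequality is Jensen's for the logarithm. The second is Jensen's for the exponential, the
weights being the squared coordinates of $\bw_j$ in an eigenbasis of $Z$.

If equality holds at $(Y,Z)$, then the differentiable function $Z'\mapsto F(Z')-\Tr(YZ')$ is minimal at
$Z$, so $Y=\nabla F(Z)$. By \eqref{log}, equality does hold for $Y=\exp_1Z$. This matrix is therefore
the gradient, and it is the only case of equality.
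\end{proof}

Thus $F$ is a maximum of affine functions. Hence $f$ is convex, and
\begin{equation}\label{gradient}
\nabla f(\by)=\mathcal A(X(\by))-\bb.
\end{equation}
From $F(Z)\ge\lambda_{\max}(Z)$ and \eqref{ball} we also get
\begin{equation}\label{growth}
f(\by)\ge\lambda_{\max}(A(\by))-\bb^T\by,\qquad\text{and}\qquad
f(\by)\ge\delta\|\by\|\ \text{ if }\bb\in\mathscr M.
\end{equation}

\begin{theorem}[duality]\label{duality}
Let $\bb\in\Int\mathscr M$. Then
\[
\boxed{\min_{\by\in\R^m}f(\by)=\max\{S(X):X\in\S^n_1,\ \mathcal A(X)=\bb\}.}
\]
The minimum is attained at exactly one point $\by^\star$, and the maximum at exactly one matrix, namely
$X(\by^\star)\succ0$.
\end{theorem}

\begin{proof}
As $\delta>0$, by \eqref{growth} the function $f$ has a minimizer $\by^\star$. By \eqref{gradient},
$X(\by^\star)$ is feasible. For every feasible $X$, Lemma~\ref{gibbs} with $Z=A(\by^\star)$ reads
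$S(X)\le f(\by^\star)$, with equality if and only if $X=X(\by^\star)$. It remains to show that
$\by^\star$ is unique. Any minimizer $\bz$ yields the same maximizer $X(\bz)=X(\by^\star)$. By
\eqref{log}, $A(\bz-\by^\star)$ is then a multiple of $I_n$, so $\bz=\by^\star$.
\end{proof}

\section{Geometric analysis}\label{sec:geometry}

Let $\rho(\by):=\lambda_{\min}(X(\by))$, a positive continuous function of $\by$.

\subsection{The secant equation}

\begin{lemma}[secant equation]\label{secant}
For all $\by,\bz\in\R^m$ there is a matrix $H\in\S^m$ such that
\[
\boxed{\nabla f(\by)-\nabla f(\bz)=H(\by-\bz),\qquad
\min\{\rho(\by),\rho(\bz)\}\,G_0\preceq H\preceq\tfrac12G_0.}
\]
\end{lemma}

\begin{proof}
Take spectral decompositions $X:=X(\by)=\sum_ip_i\bu_i\bu_i^T$ and $Y:=X(\bz)=\sum_jq_j\bw_j\bw_j^T$,
and let $r:=\min\{\rho(\by),\rho(\bz)\}$. The numbers $\ell_{ij}:=\int_0^1p_i^sq_j^{1-s}\,ds$ satisfy
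\[
p_i-q_j=\ell_{ij}(\log p_i-\log q_j),\qquad r\le\ell_{ij}\le\tfrac12(p_i+q_j),
\]
the bounds coming from $r\le p_i^sq_j^{1-s}\le sp_i+(1-s)q_j$. Use them as weights in an inner product
on $\S^n$:
\[
\langle P,Q\rangle:=\sum_{i,j}\ell_{ij}\,(\bu_i^TP\bw_j)(\bu_i^TQ\bw_j).
\]
Without the weights this sum is $\Tr(PQ)$. For $Q=P$, it is $\Tr(XP^2)$ with weights $p_i$, and
$\Tr(YP^2)$ with weights $q_j$. Hence
\begin{equation}\label{sandwich}
r\|P\|_F^2\ \le\ \langle P,P\rangle\ \le\ \tfrac12\Tr((X+Y)P^2)\ \le\ \|P\|_{\mathrm{op}}^2.
\end{equation}
Let $\pi$ be the orthogonal projection onto $I_n^\perp$ for this inner product, and define
\[
H:=[\langle\pi A_k,\pi A_l\rangle]_{k,l=1,\ldots,m}.
\]

\smallskip\noindent{\bf The bounds.}
The number $\bv^TH\bv$ is the minimum of $\langle P,P\rangle$ over the line $P=A(\bv)-cI_n$, $c\in\R$.
Minimizing \eqref{sandwich} over this line and using \eqref{gram} gives
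\[
r\,\bv^TG_0\bv\ \le\ \bv^TH\bv\ \le\ \tfrac14\sigma(\bv)^2\ \le\ \tfrac12\bv^TG_0\bv.
\]

\smallskip\noindent{\bf The equation.}
Let $L:=\log X-\log Y$. Since $\bu_i$ is an eigenvector of $X$ and $\bw_j$ is an eigenvector of $Y$,
\[
\bu_i^T(X-Y)\bw_j=(p_i-q_j)\,\bu_i^T\bw_j=\ell_{ij}\,\bu_i^TL\bw_j .
\]
Therefore $\Tr((X-Y)P)=\langle L,P\rangle$ for every $P\in\S^n$. The choice $P=I_n$ shows that
$L\in I_n^\perp$. By \eqref{log}, $L$ differs from $A(\by-\bz)$ by a multiple of $I_n$, so
$L=\pi A(\by-\bz)$. The choice $P=A_k$ now gives
\[
\Tr((X-Y)A_k)=\langle\pi A(\by-\bz),\pi A_k\rangle=[H(\by-\bz)]_k,
\]
and by \eqref{gradient} the left-hand side is the $k$-th entry of $\nabla f(\by)-\nabla f(\bz)$.
\end{proof}

\subsection{Smoothness and strong convexity}

Put $D:=\sqrt{2\lambda_{\max}(G_0)}$.

\begin{lemma}[margin]\label{margin}
If $\bb\in\Int\mathscr M$, then $\rho(\by)\ge e^{-Df(\by)/\delta}$ for all $\by\in\R^m$.
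\end{lemma}

\begin{proof}
By \eqref{ball} and \eqref{gram}, $2\delta\|\bv\|\le\sigma(\bv)\le D\|\bv\|$ for all $\bv$; in
particular $D\ge\delta$. Using \eqref{log}, \eqref{ball} and \eqref{growth} in turn,
\[
-\log\rho(\by)=f(\by)+\bb^T\by-\lambda_{\max}(A(\by))+\sigma(\by)
\le f(\by)+(D-\delta)\|\by\|\le\frac D\delta f(\by).
\]
\end{proof}

\begin{theorem}[curvature]\label{curvature}
At every $\by\in\R^m$,
\[
\rho(\by)\,G_0\preceq\nabla^2f(\by)\preceq\tfrac12G_0.
\]
If $\bb\in\Int\mathscr M$ and $\by_0\in\R^m$, then $f$ is strongly convex on
$\{\by:f(\by)\le f(\by_0)\}$ with modulus
\[
\alpha:=\lambda_{\min}(G_0)\,e^{-Df(\by_0)/\delta}.
\]
In particular, if $G_0=I_m$ then $f$ is $\tfrac12$-smooth, and $\alpha=n^{-\sqrt2/\delta}$ for $\by_0=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{secant}, the quotient $\bv^T(\nabla f(\by+t\bv)-\nabla f(\by))/t$ lies between
$\min\{\rho(\by),\rho(\by+t\bv)\}\,\bv^TG_0\bv$ and $\tfrac12\bv^TG_0\bv$. Let $t\to0$, then apply
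Lemma~\ref{margin}. For the last statement, $f(0)=\log n$.
\end{proof}

This contains \cite[Lems.~6--8, Thms.~3, 4]{h25}, where the modulus is $\alpha/n$.

\begin{example}
Take $n=2$, $m=1$, $A_1=\tfrac1{\sqrt2}\mathrm{diag}(1,-1)$ and $b=\tfrac1{\sqrt2}-\delta$, with
$0<\delta\le\tfrac1{\sqrt2}$. Then $G_0=1$ and
\[
f(y)=\delta y+\log(1+e^{-\sqrt2y}),\qquad f''(y)=\frac{2e^{-\sqrt2y}}{(1+e^{-\sqrt2y})^2}.
\]
We find $f''(0)=\tfrac12$, and $f''(y)\,e^{\sqrt2f(y)/\delta}\to2$ as $y\to+\infty$. So neither
$\tfrac12$ nor $D$ can be replaced by a smaller constant in Theorem~\ref{curvature}.
\end{example}

\begin{remark}[Classical counterparts]\label{credit}
Lemma~\ref{gibbs} is the Gibbs variational principle, and the second Jensen step is Peierls' inequality,
see \cite{c10}. Identifying equality cases with subgradients is standard convex analysis, used also in
\cite[Prop.~3.1]{cgmpp26}. In Lemma~\ref{secant}, the expression of $X-Y$ by divided differences in two
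eigenbases is a finite-dimensional double operator integral \cite{bs03}. For $\by=\bz$ our inner product
is the BKM one, for which the comparison of the logarithmic mean $\ell_{ij}$ with the arithmetic mean is
well known, see e.g. \cite[Lem.~2.1]{jw26}. Averaging the Hessian along a segment also produces a secant
matrix, and the resulting contraction argument for the gradient method is in \cite[Sec.~1.4]{p87}; that
route requires computing and bounding the Hessian first. The estimates \eqref{gram} and \eqref{growth},
and the idea of combining them to bound $\rho$, come from \cite{h25}; Lemma~\ref{margin} only avoids the
loss of a factor $n$. For diagonal data, the constant $\tfrac12$ appears in \cite{b92}, and the margin
bound on the dual minimizer in \cite{sv14}.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

From now on $G_0=I_m$, so that $D=\sqrt2$. The pre-conditioning of \cite{h25} achieves this by an affine
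change of coordinates: with $W:=G_0^{-1/2}$, it replaces $A_k$ by $\sum_lW_{kl}A^0_l$ and $\bb$ by
$W(\bb-\mathcal A(\tfrac1nI_n))$. Starting from any $\by_0\in\R^m$, the gradient method is
\[
\by_{k+1}:=\by_k-2\bg_k,\qquad \bg_k:=\nabla f(\by_k)=\mathcal A(X(\by_k))-\bb.
\]

\begin{theorem}[the three regimes]\label{rates}
The sequences $f(\by_k)$ and $\|\bg_k\|$ are non-increasing. Moreover:
\begin{enumerate}
\item[(i)] If $\bb\in\Int\mathscr M$, then with $\alpha=e^{-\sqrt2f(\by_0)/\delta}$,
\[
\alpha\|\by_k-\by^\star\|\le\|\bg_k\|\le e^{-2\alpha k}\sqrt{f(\by_0)}.
\]
Hence, for $\epsilon>0$, we have $\|\bg_k\|\le\epsilon$ as soon as
\[
\boxed{k\ge\tfrac12\,e^{\sqrt2f(\by_0)/\delta}\,\log\frac{\sqrt{f(\by_0)}}{\epsilon}.}
\]
For $\by_0=0$ this threshold is $\tfrac12n^{\sqrt2/\delta}\log(\sqrt{\log n}/\epsilon)$.
\item[(ii)] If $\bb\in\mathscr M$, then
\[
\sum_{j=0}^\infty\|\bg_j\|^2\le f(\by_0),\qquad
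\|\bg_k\|^2\le\frac{f(\by_0)}{k+1},\qquad
f(\by_k)\to\inf f\ge0.
\]
If $\bb\in\partial\mathscr M$, the infimum is not attained and $\|\by_k\|\to\infty$.
\item[(iii)] If $\bb\notin\mathscr M$, then $f(\by_k)\le f(\by_0)-k\delta^2\to-\infty$ and
$\|\by_k\|\to\infty$. Every iterate with $f(\by_k)<0$, in particular every iterate with
$k>f(\by_0)/\delta^2$, gives the separation $\lambda_{\max}(A(\by_k))<\bb^T\by_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taylor's formula with $\nabla^2f\preceq\tfrac12I_m$, and Lemma~\ref{secant} for the pair
$\by_{k+1},\by_k$, give
\begin{equation}\label{step}
f(\by_{k+1})\le f(\by_k)-\|\bg_k\|^2,\qquad \bg_{k+1}=(I_m-2H_k)\,\bg_k,
\end{equation}
where $0\preceq H_k\preceq\tfrac12I_m$. Both monotonicity claims follow. If $\bb\in\mathscr M$, then
$f\ge0$ by \eqref{growth}, and summation yields
\begin{equation}\label{sum}
(k+1)\|\bg_k\|^2\le\sum_{j=0}^k\|\bg_j\|^2\le f(\by_0).
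\end{equation}

\smallskip\noindent(i) By Lemma~\ref{margin}, $\rho\ge\alpha$ at every iterate and at $\by^\star$. So
$H_k\succeq\alpha I_m$, and the eigenvalues of $I_m-2H_k$ lie in $[0,1-2\alpha]$. Since
$1-2\alpha\le e^{-2\alpha}$ and $\|\bg_0\|^2\le f(\by_0)$, this proves the upper bound on $\|\bg_k\|$.
The lower bound is Lemma~\ref{secant} for the pair $\by_k,\by^\star$.

\smallskip\noindent(ii) The two estimates are in \eqref{sum}. For any $\bz\in\R^m$, convexity and
\eqref{step} give
\[
\|\by_k-\bz\|^2-\|\by_{k+1}-\bz\|^2=4\bg_k^T(\by_k-\bz)-4\|\bg_k\|^2\ge4(f(\by_{k+1})-f(\bz)).
\]
A nonnegative sequence cannot drop by a fixed positive amount at every step, so
$\lim f(\by_k)\le f(\bz)$. Thus $f(\by_k)\to\inf f$.

If $\bb\in\partial\mathscr M$, a supporting hyperplane and \eqref{range} provide $\bv\ne0$ such that
$P:=(\bb^T\bv)I_n-A(\bv)\succeq0$. By Assumption~\ref{independent}, $P\ne0$, so
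$-\bv^T\nabla f(\by)=\Tr(PX(\by))>0$ for all $\by$. Hence $\nabla f$ has no zero and $f$ has no
minimizer. As $\bg_k\to0$, the iterates have no cluster point, that is, $\|\by_k\|\to\infty$.

\smallskip\noindent(iii) The segment from $\bb$ to $\bb+\bg_k\in\mathscr M$ meets $\partial\mathscr M$,
so $\|\bg_k\|\ge\delta>0$. By \eqref{step}, $f(\by_k)\le f(\by_0)-k\delta^2$. This forces
$\|\by_k\|\to\infty$, since $f$ is bounded on bounded sets. The separation is the first inequality in
\eqref{growth}.
\end{proof}

Part (i) is \cite[Thm.~5]{h25} with the iteration threshold divided by $2n$. Parts (ii) and (iii) are
\cite[Thms.~6, 7]{h25}; once \eqref{step} is known, their proofs are essentially those given there.

\section{Conclusion}

The duality, curvature and convergence theorems for the moment body oracle follow from three short
lemmas. Beyond calculus and basic convexity, these use only the spectral theorem and the scalar
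inequality of Jensen. In the quantitative part, non-commutativity is handled in one place, by reading the
difference of two density matrices with the eigenbasis of the first on the left and that of the second on
the right. This also explains the pre-conditioning of \cite{h25}: the matrix $G_0$ and all the secant
matrices $H$ are Gram matrices of the same data modulo the identity, for inner products that compare as
in \eqref{sandwich}.

Like those of \cite{h25}, our rates concern the gradient method with fixed step, whereas the experiments
of \cite{h25} use L-BFGS. Quasi-Newton updates are designed to satisfy a secant equation, and one may ask
whether the explicit solution in Lemma~\ref{secant} helps to analyze them.

\end{document}
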